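\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Optimal clock synchronization in WSNs:\\
an elementary proof of the structure theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A time server in a wireless sensor network has to balance the mean-square
error $R$ of the client clocks against the energy it spends. L.~Manita
modelled this as the minimization of $\int_0^T(\alpha R+\beta u)\,dt$ subject
to $\dot R=-uR+N\sigma^2$, $R(0)=R_0\ge0$ and $0\le u\le u_1$, with positive
parameters, and listed the possible forms of the optimal control. We give a
short proof of this classification, including existence and uniqueness, in
both the singular and the nonsingular case. The proof replaces an arbitrary
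trajectory by one that has at most three arcs and costs no more. It uses no
maximum principle, phase portraits or weak compactness.
\end{abstract}

\section{Model}

Keeping the clocks of a sensor network synchronized costs energy. In the model
of \cite{LM} (see also \cite{LM2}), one server has an exact clock and $N$
clients have clocks perturbed by independent Brownian noises of strength
$\sigma$. The server emits a Poisson flow of messages of intensity $u$, and
each message resets the clock of a random client. The mean-square clock error
$R$, averaged over the clients, obeys $\dot R=-uR+N\sigma^2$ \cite{AM,AM2}. We
take this equation as our starting point.

Manita \cite[Theorems 1 and 2]{LM} found the structure of the optimal
intensity. Her proof obtains a minimizer from the Banach--Alaoglu theorem,
applies the Pontryagin maximum principle, computes the singular extremal, and
reads uniqueness and the order of the arcs from two phase portraits of the
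Hamiltonian system.

We start instead from a classical device. After an exact derivative is removed,
the running cost depends on the state alone, so it pays to stay near one
preferred level. This is the idea of Miele's Green's theorem method
\cite{Miele} and of the most rapid approach paths of Spence and Starrett
\cite{SS} and Sethi \cite{Sethi77}. Our Lemma~\ref{l:compare} is an instance of
it. The device alone does not settle the problem, because the right endpoint is
free and, for small $u_1$, no admissible control can hold the preferred level.
When the level cannot be held, most rapid approach is in general not optimal
\cite{Sethi77}. In Sethi's solution of the closely related Vidale--Wolfe
advertising problem \cite{Sethi73}, Green's theorem handles a fixed endpoint
with no upper bound on the control, while the other cases also use a switching
analysis based on the maximum principle.

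Our contribution is the construction in Lemma~\ref{l:arcs}, which removes both
difficulties by truncating a suitable curve between two parallel lines. No
result of the cited papers is used in the proofs.

\section{Optimal control problem}

Put $c=N\sigma^2$. Throughout, $\alpha,\beta,c,u_1,T$ are positive, and
$R_0\ge0$ since $R$ is a mean square. The problem is
\begin{gather}
J(u)=\int_0^T\bigl(\alpha R(t)+\beta u(t)\bigr)\,dt\to\inf,\label{eq:J}\\
\dot R=c-uR,\qquad R(0)=R_0,\qquad 0\le u(t)\le u_1.\label{eq:R}
\end{gather}
Admissible controls are measurable functions with values in $[0,u_1]$,
identified when they agree almost everywhere. The trajectory of $u$ is the
absolutely continuous function
\begin{equation}\label{eq:explicit}
R(t)=R_0\,e^{-\int_0^t u}+c\int_0^t e^{-\int_s^t u}\,ds .
\end{equation}
In particular $R(t)>0$ for $t>0$, and so $R(t)-ct$ is nonincreasing. Define
\[
R_s=\sqrt{\beta c/\alpha},\qquad u_s=\sqrt{\alpha c/\beta}.
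\]
Since $u_sR_s=c$, the control value $u_s$ holds the state at the level $R_s$.
A piece of trajectory with $R\equiv R_s$ and $u\equiv u_s$ is called a
\emph{singular arc}. The word ``between'' will always allow equality.

\section{Comparison of trajectories}

\begin{lemma}\label{l:compare}
Let $R$ and $Q$ be the trajectories of admissible controls $u$ and $v$. If
$Q(t)$ lies between $R(t)$ and $R_s$ for all $t\in[0,T]$, and $Q(T)\ge R(T)$,
then $J(v)\le J(u)$.
\end{lemma}

\begin{proof}
The function $f(r)=\alpha r+\beta c/r$ decreases on $(0,R_s]$ and increases on
$[R_s,\infty)$, so $f(Q)\le f(R)$. By \eqref{eq:R} we have
$\alpha R+\beta u=f(R)-\beta\frac{d}{dt}\ln R$, and likewise for $Q$. Hence,
for $0<\delta<T$,
\[
\int_\delta^T\bigl[(\alpha R+\beta u)-(\alpha Q+\beta v)\bigr]dt
=\int_\delta^T\bigl[f(R)-f(Q)\bigr]dt+\beta\ln\frac QR\,\bigg|_\delta^T
\ge-\beta\ln\frac{Q(\delta)}{R(\delta)} .
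\]
Let $\delta\to0$. Then $Q(\delta)/R(\delta)\to1$. This is clear if $R_0>0$,
and if $R_0=0$, both $Q(\delta)$ and $R(\delta)$ are asymptotic to $c\delta$ by
\eqref{eq:explicit}.
\end{proof}

We distinguish three cases and fix two control values $a,b$ in each:
\[
\begin{array}{llll}
\text{(A)}& u_1<u_s: & a=0, & b=u_1;\\
\text{(B)}& u_1\ge u_s,\ R_0\le R_s:\quad & a=0, & b=u_s;\\
\text{(C)}& u_1\ge u_s,\ R_0>R_s: & a=u_1, & b=u_s.
\end{array}
\]
For $0\le t_1\le t_2\le T$ let $v_{t_1,t_2}$ be the admissible control equal to
$a$ on $(0,t_1)$, to $b$ on $(t_1,t_2)$, and to $0$ on $(t_2,T)$.

\begin{lemma}\label{l:arcs}
For every admissible $u$ there are $t_1,t_2$ with $J(v_{t_1,t_2})\le J(u)$.
\end{lemma}

\begin{proof}
Let $R$ be the trajectory of $u$, continued beyond $T$ with $u=0$. For
$\theta\ge0$ let $G_\theta$ solve $\dot G=c-u_1G$ with $G(\theta)=R(\theta)$.
The function $e^{u_1t}(R-G_\theta)$ vanishes at $\theta$ and has derivative
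$e^{u_1t}(u_1-u)R\ge0$. Therefore
\begin{equation}\label{eq:cross}
R\le G_\theta\ \text{ on }[0,\theta],\qquad
G_\theta\le R\ \text{ on }[\theta,\infty).
\end{equation}

\textbf{1.} We choose an admissible control $w$ and a solution $g$ of
$\dot g=c-wg$ such that
\begin{equation}\label{eq:guide}
g(0)\ge R_0,\qquad g(t)\text{ lies between }R(t)\text{ and }R_s
\text{ for all }t\ge0 .
\end{equation}

(A) Let $\theta\ge0$ be the first time at which $R\ge R_s$. It exists because
$R$ grows linearly after $T$. Take $g=G_\theta$ and $w\equiv u_1$. Since
$c-u_1R_s>0$, the function $g$ can pass the level $R_s$ only upwards. With
\eqref{eq:cross} this gives $R_s\le g\le R$ on $[\theta,\infty)$. If
$\theta=0$, then $g(0)=R_0$. If $\theta>0$, then $g(\theta)=R_s$, and for the
same reasons $R\le g\le R_s$ on $[0,\theta]$.

(B) Take $g\equiv R_s$ and $w\equiv u_s$.

(C) Take $g=\max\{G_0,R_s\}$. Then $g(0)=R_0$, and \eqref{eq:guide} holds
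because $G_0\le R$. The function $G_0$ decreases towards $c/u_1\le R_s$. So
$w=u_1$ until $G_0$ reaches $R_s$, if it ever does, and $w=u_s$ afterwards.

\textbf{2.} Since $R(t)-ct$ is nonincreasing, $R$ lies between two parallel
lines:
\[
L(t):=R(T)-c(T-t)\ \le\ R(t)\ \le\ R_0+ct=:U(t),\qquad 0\le t\le T.
\]
Truncate $g$ by these lines, that is, put
\[
Q=\max\bigl\{L,\ \min\{g,U\}\bigr\}.
\]
Then $Q(0)=R_0$ and $Q(T)\ge R(T)$. The number $Q(t)$ is the point nearest to
$g(t)$ in an interval containing $R(t)$. So it lies between $R(t)$ and $g(t)$,
and hence between $R(t)$ and $R_s$.

By \eqref{eq:guide} we have $g\ge0$, so $g(t)-ct$ is nonincreasing too. Thus
$\{g>U\}$ is an initial interval of $[0,T]$ and $\{g<L\}$ is a final one, and
either may be empty. In other words, there are $0\le s_1\le s_2\le T$ such that
\[
Q=U\text{ on }(0,s_1),\qquad Q=g\text{ on }(s_1,s_2),\qquad
Q=L\text{ on }(s_2,T),
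\]
with $s_1=0$ if $g(0)=R_0$. Both lines have slope $c$, so the Lipschitz
function $Q$ is the trajectory of the control $v=w\,\mathbf 1_{(s_1,s_2)}$.
Lemma~\ref{l:compare} gives $J(v)\le J(u)$. Finally, $v$ has the form
$v_{t_1,t_2}$: in cases (A) and (B) because $w\equiv b$, and in case (C)
because $s_1=0$.
\end{proof}

\section{Existence and uniqueness of solution}

\begin{lemma}\label{l:exist}
Problem \eqref{eq:J}--\eqref{eq:R} has exactly one optimal control $\hat u$,
and $\hat u=v_{t_1,t_2}$ for some $0\le t_1\le t_2\le T$.
\end{lemma}

\begin{proof}
By \eqref{eq:explicit}, $J(v_{t_1,t_2})$ is continuous on the triangle
$0\le t_1\le t_2\le T$, so it attains a minimum there. By Lemma~\ref{l:arcs}
this is the minimum over all admissible controls.

Each exponential in \eqref{eq:explicit} is convex in $u$. If $u\ne v$, then
$\int_s^tu\ne\int_s^tv$ on a nonempty open set of pairs $s<t$, and strict
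convexity of the exponential gives
$J\bigl(\frac{u+v}2\bigr)<\frac12\bigl(J(u)+J(v)\bigr)$. So $u$ and $v$ cannot
both be optimal.
\end{proof}

\begin{lemma}\label{l:end}
The control $\hat u$ vanishes on $(\tau,T)$ for some $\tau<T$.
\end{lemma}

\begin{proof}
Substituting $R(t)=R_0+ct-\int_0^tuR$ in \eqref{eq:J} gives, for every
admissible $u$,
\begin{equation}\label{eq:gain}
J(u)=J(0)+\int_0^Tu(t)\bigl[\beta-\alpha(T-t)R(t)\bigr]\,dt .
\end{equation}
Take $u=\hat u$. The bracket is positive on some interval $(\tau,T)$. Replacing
$\hat u$ by $0$ on this interval leaves the integrand on $(0,\tau)$ unchanged.
It would therefore lower the cost unless $\hat u=0$ almost everywhere on
$(\tau,T)$.
\end{proof}

\section{Optimal solutions. Nonsingular case}

We say that a control has the \emph{form} $(a_1,\dots,a_k)$ if $(0,T)$ splits
into $k$ consecutive intervals of positive length on which it takes the values
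$a_1,\dots,a_k$ in this order. The forms are numbered as in \cite{LM}.

\begin{theorem}\label{t:1}
Let $\sqrt{\alpha N\sigma^2/\beta}>u_1$. For all $R_0\ge0$ and $T>0$ the
optimal control exists, is unique, and has one of the forms
\[
1.1.\ \ (0),\qquad 1.2.\ \ (u_1,0),\qquad 1.3.\ \ (0,u_1,0).
\]
In particular, there are at most two switchings and no singular arcs.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:exist}, $\hat u=v_{t_1,t_2}$ with $a=0$ and $b=u_1$. If
$t_1=t_2$, we get 1.1. Otherwise $t_2<T$ by Lemma~\ref{l:end}, and we get 1.2
if $t_1=0$ and 1.3 if $t_1>0$.
\end{proof}

\noindent\textbf{Remark.} All three forms occur. For small $T$ the bracket in
\eqref{eq:gain} is positive for every $u$, which gives 1.1. For large $T$ the
form 1.1 is impossible, since $J(0)$ grows quadratically in $T$ and the cost of
$u\equiv u_1$ only linearly. If $R_0\ge R_s$, then $s_1=0$ in
Lemma~\ref{l:arcs}, so large $T$ gives 1.2. If $R_0=0$, the form 1.2 is
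impossible, because switching it off on $(0,\delta)$ saves $\beta u_1\delta$
and raises $R$ by only $O(\delta^2)$. Large $T$ then gives 1.3.

\section{Optimal solutions. Singular case}

\begin{theorem}\label{t:2}
Let $u_s=\sqrt{\alpha N\sigma^2/\beta}\le u_1$. For all $R_0\ge0$ and $T>0$ the
optimal control exists, is unique, and has one of the forms
\begin{gather*}
2.1.\ \ (0),\qquad 2.2.\ \ (u_1,0),\qquad 2.3.\ \ (u_s,0),\\
2.4.\ \ (0,u_s,0),\qquad 2.5.\ \ (u_1,u_s,0).
\end{gather*}
In particular, there are at most two switchings.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:exist}, $\hat u=v_{t_1,t_2}$ with $a\in\{0,u_1\}$ and $b=u_s$.
Either $\hat u\equiv0$, or $t_2<T$ by Lemma~\ref{l:end}. In the latter case,
deleting the empty intervals leaves one of 2.2--2.5.
\end{proof}

It remains to see that singular arcs do occur. The same construction tells us
exactly when. Let $t_s$ be the time at which the constant control $a$ brings the
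state from $R_0$ to $R_s$:
\[
t_s=\frac{R_s-R_0}{c}\ \text{ in case (B)},\qquad
t_s=\frac1{u_1}\ln\frac{u_1R_0-c}{u_1R_s-c}\ \text{ in case (C)},
\]
where $t_s=\infty$ in case (C) if $u_1=u_s$. Let $z$ be the control equal to
$a$ before $t_s$ and to $u_s$ afterwards, and let $Z$ be its trajectory.

\begin{proposition}\label{p:formula}
Let $u_s\le u_1$. Then $\hat u(t)=z(t)$ if $\alpha(T-t)Z(t)>\beta$, and
$\hat u(t)=0$ otherwise. A singular arc is present if and only if
$T>t_s+1/u_s$, and it then occupies the interval $(t_s,\,T-1/u_s)$.
\end{proposition}

\begin{proof}
Apply the construction of Lemma~\ref{l:arcs} to $\hat u$. By uniqueness,
$\hat u=w\,\mathbf 1_{(s_1,s_2)}$. In case (C) we have $w=z$ and $s_1=0$. In
case (B) either $\hat u\equiv0$, or continuity of $Q$ gives $R_0+cs_1=R_s$,
that is, $s_1=t_s$. So $\hat u$ is one of the controls
$z\,\mathbf 1_{(0,\tau)}$, $0\le\tau\le T$. By \eqref{eq:gain} their costs are
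\[
J(0)+\int_0^\tau z(t)\bigl[\beta-\alpha(T-t)Z(t)\bigr]\,dt .
\]
The set $\{z>0\}$ is a final interval of $(0,T)$, possibly empty. On it $Z$ is
positive and nonincreasing, so the bracket is strictly increasing. The minimum
is therefore obtained by keeping $z$ exactly where the bracket is negative. For
$t\ge t_s$ we have $Z=R_s$, and the bracket is negative precisely when
$T-t>\beta/(\alpha R_s)=1/u_s$.
\end{proof}

Thus for $T>t_s+1/u_s$ the form is 2.4, 2.3 or 2.5 according as $R_0<R_s$,
$R_0=R_s$ or $R_0>R_s$. For $T\le t_s+1/u_s$ it is 2.2 if $R_0>R_s$ and
$\alpha R_0T>\beta$, and 2.1 otherwise.

\section{Conclusions}

Both structure theorems of \cite{LM} follow, for all positive parameter values
and all $R_0\ge0$, from one comparison: a trajectory costs no more if it is
moved towards $R_s$ without lowering its endpoint. Truncation between two
parallel lines performs such a move and leaves at most three arcs. Existence
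then reduces to minimizing a continuous function on a triangle, and uniqueness
follows from convexity. For $u_1\ge u_s$ the argument also gives the optimal
control explicitly.

\end{document}
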